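# The Least Peak in Predefined-Time Control of Perturbed Integrator Chains: Exact Exponential Rate and a Barrier Function Redesign Attaining It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that brings a chain of $n$ integrators close to the origin by a predefined time $T$ must first let the state grow. This paper determines the least worst-case growth of the Euclidean norm, over all controllers, for every $n\ge3$ and every $T$. Up to a factor polynomial in $n$ and $1/T$, it equals $\exp(n\Phi(T/n))$ for an explicit function $\Phi$. This function is elementary for $T\le 4n/e$ and is given by elliptic integrals beyond that threshold. It decreases to $2G/\pi$, where $G$ is Catalan's constant, so a peak of exponential order $1.79^n$ remains even without a deadline. A continuous state feedback, built from one quadratic Lyapunov function and a barrier gain, attains the bound up to such a factor. It does so under bounded matched perturbations and a positive uncertain control coefficient, without knowing their bounds.

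## 1 Introduction

Lyapunov redesign [2,3] turns a nominal Lyapunov function into a controller that rejects matched perturbations. Estrada, Pérez-Pinacho, Cruz-Ancona and Fridman [1] combined it with a time-varying gain and a barrier function, in order to bring a chain of integrators of arbitrary order into a prescribed vicinity of the origin in a predefined time. They chose a quadratic Lyapunov function, obtained from a Riccati equation, because it allows the vicinity to be prescribed in the Euclidean norm. Three questions arise:

1. How far must the state travel, in that norm, before it enters the vicinity?
2. Is anything lost by using quadratic Lyapunov functions rather than homogeneous or arbitrary ones?
3. Can the best transient be obtained with a bounded continuous control when the bounds of the uncertainties are unknown?

Time-varying gains [4], barrier functions [5,6] and funnel control [7] enforce deadlines or prescribed vicinities. These works construct controllers, but they do not compare the resulting transient with the best possible one.

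Peaking under high-gain linear feedback is classical [8], and [9] gives lower bounds for linear feedback in terms of the closed-loop poles. For a fixed plant, [10] finds the growth of the control energy as $T\to0$, and [11] finds the order of the best overshoot of linear feedback as the decay rate grows. Limits of prescribed-time control under gain constraints are studied in [12]. To my knowledge, the least peak over all controllers has not been determined as a function of both order and deadline.

The closest results come from analysis. Kalyabin [13] found the exponent $4G/\pi$ for optimal extension of Sobolev functions from a half-line. This is a quadratic problem without a deadline, and the exponential growth rate of the Riccati matrix in Proposition 2 is essentially his. The same constant governs the best-conditioned positive definite Hankel matrices [14].

The contributions of this paper are the following.

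- The least peak is found for all $n\ge3$ and all $T$, up to a factor polynomial in $n$ and $1/T$. The lower bound holds for every locally integrable input.
- A barrier function redesign with one time-varying quadratic Lyapunov function attains it up to such a factor. Its control is bounded and continuous, and its state bound does not depend on the matched uncertainties.
- Without a deadline, the Riccati ellipsoid with $Q=I$ is optimal among all invariant vicinities within a factor $20n^{3/2}$. A formula is also given, within factors of order $n$, for every box with log-convex side lengths.
- For fixed $T$, the reaching law of [1] with $Q=I$ has a peak of at least $\exp(4Gn^2/\pi-O(n\ln n))$, while the optimum is $\exp(O(n\ln n))$.

Several tools are borrowed. Extremal subharmonic functions come from Beurling–Malliavin theory [15], and their conversion into entire functions by $L^2$ estimates is used in [16]. The density (7) below also occurs for Korteweg–de Vries soliton condensates [17]. Adding the shape matrices of ellipsoids is standard in ellipsoidal calculus [18].

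Section 2 states the problem and treats the case without a deadline. Section 3 presents the controller and the main result. Section 4 gives two applications, and Section 5 concludes. The technical proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)^T$, and $\ln^+r=\max(0,\ln r)$. The letter $C$ denotes absolute constants that may change from line to line. $K(k)$ and $E(k)$ are the complete elliptic integrals of modulus $k$. Set
$$\mathrm{Ti}(r)=\int_0^r\frac{\arctan\xi}{\xi}\,d\xi,\qquad \ell(r)=\frac2\pi\,\mathrm{Ti}(r).$$
Then $G=\mathrm{Ti}(1)$ is Catalan's constant, and $g:=e^{\ell(1)}=e^{2G/\pi}=1.7916\ldots$

## 2 Problem Statement

Let $n\ge3$ and consider, as in [1],
$$\dot x=Jx+e_n\big[b(t)(1+\delta_b(t))u+f(t)\big],\qquad x(0)=x_0. \tag{1}$$
Here $Je_1=0$ and $Je_i=e_{i-1}$ for $i\ge2$. The state is measured exactly. The function $b$ is known and continuous, with $\inf b>0$.

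**Assumption 1.** The functions $f$ and $\delta_b$ are measurable, with $|f|\le M$ and $|\delta_b|\le\varepsilon_b$ for some unknown $M$ and $\varepsilon_b<1$.

A *trajectory* is a solution of $\dot x=Jx+e_nw$ for some locally integrable $w$. Every solution of (1) is a trajectory, so lower bounds for trajectories apply to all controllers. The *least peak* is
$$\Pi_n(T)=\max_{\|x_0\|=1}\ \inf\Big\{\sup_{0\le t\le T}\|x(t)\| : x\text{ is a trajectory},\ x(0)=x_0,\ x(T)=0\Big\}. \tag{2}$$
For $T=\infty$ the terminal condition is dropped. The infimum is a norm of $x_0$, so the maximum exists.

For finite $T$, let $x_0^TP_Tx_0$ be the minimum of $\int_0^T(\|x\|^2+w^2)\,dt$ over the same trajectories. Let $P_\infty$ be the stabilizing solution of
$$J^TP+PJ-Pe_ne_n^TP+I=0, \tag{3}$$
which gives the corresponding infinite-horizon cost [21]. Both $\Pi_n(T)$ and $P_T$ are nonincreasing in $T\in(0,\infty]$. Along any trajectory, $|\frac d{dt}\|x\|^2|\le2(\|x\|^2+w^2)$. Integrating this along the minimizer gives
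$$P_T\ge\tfrac12I,\qquad \Pi_n(T)\le\sqrt{2\lambda_{\max}(P_T)}. \tag{4}$$

Consider first confinement without a deadline, in a box or in a ball.

**Proposition 1.** *Let $a_1,\dots,a_n>0$ have nondecreasing ratios $\mu_j=a_{j+1}/a_j$. Define $\Pi^a$ as $\Pi_n(\infty)$, but with the norm $|x|_a=\max_i|x_i|/a_i$. Then*
$$\frac{e^{\Theta}}{11n}\le\Pi^a\le2n\,e^{\Theta},\qquad \Theta=\max_{r>0}\sum_{j=1}^{n-1}\ell\Big(\min\Big\{\frac r{\mu_j},\frac{\mu_j}r\Big\}\Big). \tag{5}$$

**Proposition 2.** *In the Euclidean norm,*
$$\frac{g^n}{20n^{3/2}}\le\Pi_n(\infty)\le\sqrt{\frac{\lambda_{\max}(P_\infty)}{\lambda_{\min}(P_\infty)}}\le\sqrt{2\lambda_{\max}(P_\infty)}\le g^n. \tag{6}$$
*The lower bound already holds for the initial state $\mathbf 1/\sqrt n$.*

These results have two consequences.

- Suppose some controller keeps invariant a set that lies between two balls centered at the origin. The ratio of their radii is at least $\Pi_n(\infty)$. Hence no Lyapunov function improves on the ellipsoids of (3) by more than a factor $20n^{3/2}$.
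- Exponential growth is not peculiar to the Euclidean norm. At least $(n-1)/(1+\ln(\mu_{n-1}/\mu_1))$ of the ratios lie within a factor $e$ of each other, and $\ell(e^{-1/2})>1/3$. So $\Theta$ grows linearly in $n$ whenever $\mu_{n-1}/\mu_1$ stays bounded.

It remains to find the cost of a deadline, and to attain it under Assumption 1.

## 3 Control design and main result

The argument has two parts. First, the least peak and the matrix $P_T$ are shown to obey the same exponential law. Then $P_T$ is used to build a barrier that the perturbed system cannot cross.

### 3.1 Predefined time reaching

For $\tau>0$ and $k\in[0,1)$, put
$$r_+=\frac{4K(k)}{\pi\tau},\qquad r_-=kr_+,\qquad \zeta=r_+^2\Big(1-\frac{E(k)}{K(k)}\Big),$$
$$d\nu(r)=\frac\tau2\,\frac{(r^2-\zeta)\,dr}{\sqrt{(r^2-r_-^2)(r_+^2-r^2)}},\qquad r_-<r<r_+. \tag{7}$$
If $\tau\le4/e$, take $k=0$. If $\tau>4/e$, choose $k$ so that $\int\ln r\,d\nu=0$. Define
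$$\Phi(\tau)=\int\ell(r)\,d\nu(r),\qquad \Phi(\infty)=\ln g. \tag{8}$$
For finite $T$ and real $N>0$, write $D_T(N)=N\Phi(T/N)$.

**Lemma 1.** *For $\tau>4/e$ the required $k$ exists and is unique. In all cases $\nu$ is a probability measure, and $\Phi$ is nonincreasing. Moreover:*

*(a) For $\tau\le4/e$,*
$$\Phi(\tau)=\operatorname{arsinh}\frac2\tau+\frac\tau2-\sqrt{1+\frac{\tau^2}4}. \tag{9}$$

*(b) $\Phi(\tau)>\ln g$ for finite $\tau$, and $\Phi(\tau)\le\ln g+3/\tau^2$ for $\tau\ge3$.*

*(c) $D_T$ is nondecreasing, and $D_T(n+3)-D_T(n-2)\le C\ln(n+1/T)$.*

**Lemma 2.** *For $0<T<\infty$,*
$$\frac{e^{D_T(n-2)}}{T\sqrt{2n}}\le\Pi_n(T)\le\sqrt{2\lambda_{\max}(P_T)}\le C(n+T)^3e^{D_T(n+3)}.$$

The source of the peak can be seen from the initial state $\mathbf 1$. With $\varphi=x_1-x_2$ one has $\dot x_1=x_1-\varphi$. This unstable equation must be steered by a signal $\varphi$ that starts with $n-2$ vanishing derivatives. If its derivatives are moderate in size, $\varphi$ acts too late.

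### 3.2 Barrier function redesign

Fix a finite $T$ and a radius $R>0$. Let $X(t)=P_{T-t}^{-1}$ for $t<T$ and $X(t)=0$ for $t\ge T$. By linear-quadratic theory [21], $X$ is computed on $[0,T]$ from
$$\dot X=JX+XJ^T-e_ne_n^T+X^2,\qquad X(T)=0. \tag{10}$$
The controller stores the number $\rho=2x_0^TP_Tx_0$ and uses
$$Z(t)=\rho X(t)+\tfrac12R^2P_\infty^{-1},\qquad V(t,x)=x^TZ(t)^{-1}x,$$
$$u=-\frac1{b(t)}\,\frac{\rho+R^2}{1-V(t,x)}\;e_n^TZ(t)^{-1}x. \tag{11}$$
At time $T$ the ellipsoid $\{V<1\}$ merges continuously into a fixed ellipsoid of (3), so no gain is switched.

**Lemma 3.** *Under Assumption 1, for every $x_0$ the closed loop (1), (11) has a unique solution on $[0,\infty)$, and $\sup_tV(t,x(t))<1$. The control is bounded and continuous, and*
$$\|x(t)\|<2\sqrt{\lambda_{\max}(P_T)}\,\|x_0\|+R\quad(t\le T),\qquad \|x(t)\|<R\quad(t\ge T).$$

### 3.3 Main result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge3$ and $T\in(0,\infty]$, with $q=n+1/T$.*

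*(A) The least peak satisfies*
$$q^{-C}e^{n\Phi(T/n)}\le\Pi_n(T)\le\sqrt{2\lambda_{\max}(P_T)}\le q^{C}e^{n\Phi(T/n)}.$$

*(B) Let $T<\infty$ and $R>0$. Every sphere about the origin of radius greater than $R$ contains a point $x_0$ with the following property. For any locally integrable control and any perturbations satisfying Assumption 1, a solution of (1) with $\|x(T)\|\le R$ has*
$$\max_{t\le T}\|x(t)\|\ge q^{-C}e^{n\Phi(T/n)}\,(\|x_0\|-R).$$

*(C) Let $T<\infty$ and $R>0$. Under Assumption 1, for every $x_0$ the control (11) is bounded and continuous, keeps $\|x(t)\|<R$ for $t\ge T$, and gives*
$$\max_{t\le T}\|x(t)\|\le q^{C}e^{n\Phi(T/n)}\,\|x_0\|+R.$$

**Proof.** (A) For $T\le n^2$, combine Lemma 2 with Lemma 1(c). For $T\ge n^2$, Lemma 1(b) gives $g^n\le e^{n\Phi(T/n)}\le eg^n$. The lower bound then follows from $\Pi_n(T)\ge\Pi_n(\infty)$ and (6). The upper bound follows from $P_T\le P_{n^2}$.

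(B) Take $x_0$ on a ray that attains the maximum in (2). Let $S=\operatorname{diag}(1,-1,1,\dots)$. The map $x(\cdot)\mapsto Sx(T-\cdot)$ preserves trajectories and their peaks. Hence, for each $\eta>0$, some trajectory $\tilde x$ goes from $0$ to $x(T)$ with peak at most $\Pi_n(T)R+\eta$. Since $x-\tilde x$ goes from $x_0$ to $0$,
$$\Pi_n(T)\|x_0\|\le\max_{t\le T}\|x(t)\|+\Pi_n(T)R+\eta.$$
Let $\eta\to0$ and apply (A).

(C) Combine Lemma 3 with (A) and enlarge $C$. $\square$

Table 1 lists the growth factor per integrator. A deadline shorter than $4n/e$ raises it quickly, while a longer one lowers it by less than 3%.

| $T/n$ | $1/4$ | $1/2$ | $1$ | $4/e$ | $\infty$ |
|---|---|---|---|---|---|
| $e^{\Phi(T/n)}$ | 6.644 | 3.721 | 2.283 | 1.837 | 1.792 |

*Table 1. Values computed from (8) and (9).*

**Remark 1.** Taking $\|x_0\|=2R$ in the proof of (B) shows that merely halving the norm by time $T$ forces a worst-case peak of $\frac12\Pi_n(T)\|x_0\|$. Aiming at a vicinity instead of the origin therefore does not change the exponent.

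**Remark 2.** The constant $C$ is not optimized, so Theorem 1 is informative mainly for large $n$. Lemma 3 gives a computable bound for each $n$. Optimality refers to the peak of the state. No claim is made about the amplitude of $u$ or about measurement noise.

## 4 Applications

### 4.1 Proportional navigation feedback

With $Q=I$, the reaching law of [1] is
$$b\,u=-\tfrac12(1+\gamma^{-1})\kappa^n\sigma-\Gamma\operatorname{sign}\sigma,\qquad \dot\Gamma=\kappa^{1-n}|\sigma|,\qquad \kappa=\frac1{\alpha(T-t)}. \tag{12}$$
Here $\sigma=e_n^TPy$ and $y_i=\kappa^{1-i}x_i$. The matrix $P>0$ solves (3) with the quadratic term multiplied by $\gamma$. The design requires $0<\alpha<1/(2(n-1)\lambda_{\max}(P))$, and (12) is used until the state enters a prescribed ellipsoid.

**Proposition 3.** *Fix $T,\gamma>0$. Let $f=\delta_b=0$, $\Gamma(0)=0$ and $x_0=\varrho e_1$, with $\varrho$ large relative to that ellipsoid. Then (12) gives*
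$$\sup_t\|x(t)\|\ge g^{2n^2}e^{-O(n\ln n)}\|x_0\|\qquad(n\to\infty).$$

For the same $T$, Theorem 1 and (9) show that (11) has amplification at most $(4n/(eT))^n\,n^{O(1)}$.

### 4.2 Unmatched perturbations

The constant $g$ also limits the steady-state accuracy once the matching condition fails. Consider
$$\dot x=Jx+e_nu+d(t),\qquad \|d(t)\|\le\bar d. \tag{13}$$
A *causal controller* assigns to $x_0$ and $d$ a locally integrable input whose restriction to $[0,t]$ depends only on $x_0$ and $d|_{[0,t]}$.

**Proposition 4.** *For every causal controller and every $x_0$, some piecewise constant $d$ in (13) gives*
$$\limsup_{t\to\infty}\|x(t)\|\ge\Big(\frac{g^n}{20n^{3/2}}-1\Big)\bar d.$$
*One linear feedback ensures $\limsup_{t\to\infty}\|x(t)\|\le8n\,g^n\bar d$ for all $x_0$ and $d$.*

## 5 Conclusion

The least Euclidean peak of an integrator chain was determined for all orders $n\ge3$ and all deadlines, up to polynomial factors. At this precision, nothing is lost by using a quadratic Lyapunov function, by requiring a continuous control, or by not knowing the bounds of the matched uncertainties. The exact polynomial factor, and the least control amplitude compatible with a near-optimal peak, are left open.

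## A Technical proofs

### A.1 Preliminaries

Three known facts are used.

- **Poisson inequality.** Let $F$ be analytic for $\operatorname{Re}s>0$, continuous up to the imaginary axis, and of at most polynomial growth. Then $\ln|F(s)|$ is at most the Poisson integral of $\ln|F(i\omega)|$.
- **Extended maximum principle** [20, Section 3.6]. Let $v$ be subharmonic and bounded above on a plane domain whose boundary contains a segment. If $\limsup v\le0$ at every finite boundary point, then $v\le0$.
- **Extension from a point** (the one-dimensional case of [19]). There is an absolute constant $C_0$ with the following property. For every continuous subharmonic $v$ on $\mathbb C$ and every $z\in\mathbb C$, there is an entire function $\Xi$ with $\Xi(z)=1$ and
$$\int_{\mathbb C}\frac{|\Xi(s)|^2e^{-2v(s)}}{(1+|s-z|^2)^2}\,dA(s)\le C_0e^{-2v(z)}. \tag{14}$$

The function $\mathrm{Ti}$ extends analytically to $\operatorname{Re}s>0$ and continuously to the axis. There, set $\ell(s)=\frac2\pi\operatorname{Re}\mathrm{Ti}(s)$, and extend it to $\mathbb C$ by $\ell(-\bar s)=\ell(s)$.

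The boundary value of $\operatorname{Re}\arctan s$ at $i\omega$ is $0$ for $|\omega|<1$ and $\pi/2$ for $|\omega|>1$. Hence $\ell(i\omega)=\ln^+|\omega|$. Since $\ell$ grows logarithmically, it is the Poisson integral of $\ln^+|\omega|$ in each half-plane. Moreover,
$$\ln^+|s|\le\ell(s)\le\ell(|s|),\qquad \ell(r)=\ell(1/r)+\ln r\quad(r>0). \tag{15}$$
The first inequality holds because $\ln|s|$ is the Poisson integral of $\ln|\omega|$. The second holds because $\partial_\theta\,\ell(re^{i\theta})=-\frac2\pi\operatorname{Im}\arctan(re^{i\theta})\le0$ for $0<\theta<\pi/2$. The identity follows by differentiation.

### A.2 Proof of Proposition 1

Normalize $a_1=1$ and define
$$W(r)=\max_i\frac{r^{i-1}}{a_i}=\prod_j\max\Big(1,\frac r{\mu_j}\Big),\qquad \mathcal O(s)=\exp\Big(\frac2\pi\sum_j\mathrm{Ti}(s/\mu_j)\Big).$$
Then $\ln|\mathcal O|$ is the Poisson integral of $\ln W(|\omega|)$. By (15),
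$$W(|s|)\le|\mathcal O(s)|\le\mathcal O(|s|),\qquad \max_r\mathcal O(r)/W(r)=e^\Theta.$$
Write $v_z=(1,z,\dots,z^{n-1})^T$, so that $|v_z|_a=W(|z|)$.

**Step 1: lower bound.** Let a trajectory start at $v_r$, with $r>0$, and satisfy $|x(t)|_a\le H$ for all $t$. Then $H\ge W(r)$. Let $\hat x_i$ be the Laplace transform of $x_i$, and put $F=1-(s-r)\hat x_1$. From $\hat x_{i+1}=s\hat x_i-r^{i-1}$, induction gives
$$s^{i-1}F=r^{i-1}-(s-r)\hat x_i,\qquad 1\le i\le n.$$
Since $|\hat x_i|\le a_iH/\operatorname{Re}s$, it follows that
$$W(|s|)\,|F(s)|\le 2H\,|s+r|/\operatorname{Re}s.$$
Apply the Poisson inequality to $F(s)/(s+r)$ in the half-plane $\operatorname{Re}s\ge r/n$, at the point $r$, where $F(r)=1$. This yields $H\ge\mathcal O(r-r/n)/(4n)$.

Since $d\ln\mathcal O/d\ln r\le n-1$, we have $\mathcal O(r-r/n)\ge\mathcal O(r)/e$. Therefore
$$H\ge\mathcal O(r)/(11n). \tag{16}$$
Divide by $W(r)$ and maximize over $r$.

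**Step 2: upper bound.** Complex trajectories may be used, since real parts can be taken at the end. Let $z=re^{i\theta}$. If $\operatorname{Re}z\le0$, the trajectory $e^{zt}v_z$ has peak $W(r)$. If $\operatorname{Re}z>0$, put
$$F(s)=\frac{\mathcal O(z)(z+r)}{\mathcal O(s)(s+r)}.$$
Then $|s^{j-1}F(s)|\le2ra_j\mathcal O(r)/|s+r|$. So $s^{j-1}F$ is the Laplace transform of some $\varphi_j\in L^2(0,\infty)$ with norm at most $\sqrt{2r}\,a_j\mathcal O(r)$. Define
$$x_j(t)=\int_t^\infty e^{z(t-\xi)}\varphi_j(\xi)\,d\xi.$$
Then $x_j(0)=z^{j-1}$ and $(s-z)\hat x_j=z^{j-1}-s^{j-1}F$. Thus $\hat x_{j+1}=s\hat x_j-x_j(0)$, and $x$ is a trajectory from $v_z$. The Cauchy–Schwarz inequality gives
$$|x(t)|_a\le e^\Theta W(r)(\cos\theta)^{-1/2}.$$

Because the ratios $\mu_j$ are nondecreasing, for each $j$ there is an $r$ with $W(r)=r^{j-1}/a_j$. For that $r$,
$$a_je_j=\frac1{2\pi W(r)}\int_{-\pi}^{\pi}e^{-i(j-1)\theta}\,v_{re^{i\theta}}\,d\theta.$$
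Average the trajectories above in the same way, using $\int_{-\pi/2}^{\pi/2}(\cos\theta)^{-1/2}d\theta\le2\pi$. The result is a trajectory from $a_je_j$ with peak at most $\frac32e^\Theta$. Summing over $j$ proves (5). $\square$

### A.3 Proof of Proposition 2

Take $a_i=1$ and $r=1$ in (16). Every trajectory from $\mathbf 1$ then has $\sup\|x\|\ge g^{n-1}/(11n)$. This gives the first inequality, since $11g<20$.

The second inequality holds because $x^TP_\infty x$ does not increase under $w=-e_n^TP_\infty x$. The third follows from (4).

For the last one, write $P=P_\infty$, $p_j=P_{nj}$ and $p_{n+1}=1$. The closed-loop polynomial $\chi(s)=\sum_{j=1}^{n+1}p_js^{j-1}$ is Hurwitz, so all $p_j>0$. For $j\le i<n$, equation (3) reads
$$P_{ij}+P_{i+1,j-1}=p_{i+1}p_j,$$
with $P_{i+1,0}=0$. Hence $P_{ii}=\sum_{l\ge0}(-1)^lp_{i+1+l}\,p_{i-l}$, with indices restricted to $1,\dots,n+1$.

Each pair of indices of opposite parity occurs at most once in $\operatorname{tr}P$. Therefore
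$$\operatorname{tr}P\le\Big(\sum_{j\text{ odd}}p_j\Big)\Big(\sum_{j\text{ even}}p_j\Big)\le\tfrac14\chi(1)^2.$$
The return difference identity [21] gives $|\chi(i\omega)|^2=\sum_{j=0}^n\omega^{2j}$. So on the imaginary axis the polynomial $(1+s^2)\chi(s)^2$ has modulus
$$|1-\omega^{2n+2}|\le\max(1,|\omega|)^{2n+2}.$$
The Poisson inequality at $s=1$ gives $2\chi(1)^2\le g^{2n+2}$. Thus $2\lambda_{\max}(P)\le g^{2n+2}/4\le g^{2n}$. $\square$

### A.4 Proof of Lemma 1

Put $c=\tau/2$ and $\Delta(r)=|(r^2-r_-^2)(r_+^2-r^2)|^{1/2}$.

**Step 1: the measure.** Let $k>0$, and let $K',E'$ be the complete integrals of modulus $\sqrt{1-k^2}$. Then
$$\int_0^{r_-}\frac{dr}\Delta=\frac K{r_+},\quad \int_0^{r_-}\frac{r^2dr}\Delta=r_+(K-E),\quad \int_{r_-}^{r_+}\frac{dr}\Delta=\frac{K'}{r_+},\quad \int_{r_-}^{r_+}\frac{r^2dr}\Delta=r_+E'.$$
The first two formulas give
$$\int_0^{r_-}\frac{\zeta-r^2}{\Delta(r)}\,dr=0. \tag{17}$$
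So $0<\zeta<r_-^2$, and $\nu$ is positive. The last two formulas and Legendre's relation $EK'+E'K-KK'=\pi/2$ show that its mass is $cr_+\pi/(2K)=1$.

For $k=0$ we have $\zeta=0$ and $r_+=1/c$, and the density is $cr/\sqrt{r_+^2-r^2}$. The mass is again $1$, and $\int\ln r\,d\nu=\ln(4/(e\tau))$.

The substitution $r^2=r_-^2\cos^2\theta+r_+^2\sin^2\theta$ gives
$$d\nu=c\,(r-\zeta/r)\,d\theta,\qquad 0<\theta<\pi/2, \tag{18}$$
where $0\le r-\zeta/r\le r$. By dominated convergence, $\int\ln r\,d\nu$ is continuous in $k\in[0,1)$. It is at least $\ln r_-$, which tends to infinity as $k\to1$. Hence it has a zero when $\tau>4/e$; fix any such zero.

In all cases $\int\ln r\,d\nu\ge0$, with equality if $k>0$. Consequently $r_-<1<r_+$.

**Step 2: a subharmonic function.** For $s\in\mathbb C$ define
$$\psi(s)=\int[\ell(s/r)+\ln r]\,d\nu(r),\qquad U(s)=c|\operatorname{Re}s|-\psi(s).$$
By (15),
$$\psi(z)\le\psi(1)=\Phi(\tau)\qquad(|z|=1). \tag{19}$$
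For $\operatorname{Re}s>0$, $U$ is the real part of an analytic function with derivative $h(s)/s$, where
$$h(s)=cs-\frac2\pi\int\arctan(s/r)\,d\nu(r),\qquad h(0)=0.$$
Using (18) and principal square roots,
$$h'(s)=c-\frac{2c}\pi\int_0^{\pi/2}\frac{r^2-\zeta}{r^2+s^2}\,d\theta=\frac{c\,(s^2+\zeta)}{\sqrt{s^2+r_-^2}\,\sqrt{s^2+r_+^2}}. \tag{20}$$
Thus $h(s)/s$ is continuous up to the imaginary axis. The right normal derivative of $U$ at $\pm i\omega$, for $\omega>0$, equals $\operatorname{Im}h(i\omega)/\omega$. By (20),
$$\frac d{d\omega}\operatorname{Im}h(i\omega)=\begin{cases}c(\zeta-\omega^2)/\Delta(\omega),&0<\omega<r_-,\\ 0,&r_-<\omega<r_+,\\ c(\omega^2-\zeta)/\Delta(\omega),&\omega>r_+.\end{cases}$$
Together with (17), this shows that $\operatorname{Im}h(i\omega)\ge0$, with equality on $[r_-,r_+]$.

The function $U$ is continuous and symmetric about the imaginary axis. Its distributional Laplacian is therefore carried by that axis, with density twice the normal derivative. So $U$ is subharmonic on $\mathbb C$ and harmonic outside
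$$\mathcal C=\{i\omega:|\omega|\ge r_+\}\cup\{i\omega:|\omega|\le r_-\},$$
where the second set is omitted if $k=0$.

**Step 3: extremality.** Let $\mathcal U(N,T)$ be the class of subharmonic functions on $\mathbb C$ satisfying
$$v(s)\le\tfrac T2|\operatorname{Re}s|-N\ell(s).$$
We claim that, for $\tau=T/N$, the function $NU$ is its largest element.

On the axis,
$$\psi(i\omega)=\int\ln\max(r,|\omega|)\,d\nu\ge\ln^+|\omega|$$
by Step 1, with equality on $\mathcal C$. In each half-plane, $\psi-\ell$ is thus the Poisson integral of a nonnegative continuous function with compact support. So $\psi-\ell$ is nonnegative, bounded and continuous, and it vanishes on $\mathcal C$. In particular, $NU\in\mathcal U(N,T)$.

If $v\in\mathcal U(N,T)$, then $v-NU\le N(\psi-\ell)$, and $v-NU$ is subharmonic outside $\mathcal C$. The extended maximum principle gives $v\le NU$, which proves the claim. Evaluating at $s=1$,
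$$D_T(N)=\tfrac T2-\max_{v\in\mathcal U(N,T)}v(1). \tag{21}$$
The claim also shows that $U$ does not depend on the zero chosen in Step 1. Since $\omega\frac d{d\omega}\psi(i\omega)=\nu((0,\omega))$, neither $\nu$ nor $k$ depends on it.

**Step 4: the stated properties.** Adding a positive multiple of $|\operatorname{Re}s|$ to $v$ in (21) shows that $\Phi$ is nonincreasing.

(a) For $k=0$, (20) gives $h(s)=\sqrt{1+c^2s^2}-1$. Hence
$$\Phi(\tau)=\psi(0)+c-\int_0^1\frac{h(s)}s\,ds,\qquad \psi(0)=\ln\frac2{ec}.$$
The integral equals $\sqrt{1+c^2}-1-\ln\frac{1+\sqrt{1+c^2}}2$, which gives (9).

(b) The function $\xi\mapsto\ell(e^\xi)$ is increasing and strictly convex. Jensen's inequality and $\int\ln r\,d\nu\ge0$ give $\Phi(\tau)>\ell(1)$.

Now let $\tau\ge3$. From $r_-<1$ we get $r_+<1/k$, so
$$\Phi(\tau)\le\ell(1/k)\le\ell(1)+\ln(1/k).$$
From $r_+>1$ we get $\pi\tau/4<K(k)\le\pi/(2\sqrt{1-k^2})$. Thus $1-k^2\le4/\tau^2$, and $\ln(1/k)\le3/\tau^2$.

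(c) Since $\ell\ge0$, (21) shows that $D_T$ is nondecreasing. Taking convex combinations of admissible functions shows that it is convex. It is also nonnegative, so
$$D_T(n+3)-D_T(n-2)\le\frac{5D_T(2n+6)}{n+3}=10\,\Phi\Big(\frac T{2n+6}\Big).$$
With $q=n+1/T$ we have $T/(2n+6)\ge T/(4n)\ge q^{-2}$. By monotonicity and (9), the right side is at most $10\operatorname{arsinh}(2q^2)\le C\ln q$. $\square$

### A.5 Proof of Lemma 2

The middle inequality is (4).

**Step 1: lower bound.** Let a trajectory go from $\mathbf 1$ to $0$ in time $T$, with peak $H$. Put $\varphi=x_1-x_2$ and $N=n-2$. For $0\le j\le N$, the derivative $\varphi^{(j)}=x_{j+1}-x_{j+2}$ vanishes at $0$ and $T$ and is bounded by $\sqrt2H$.

Integration by parts shows that $F(s)=\int_0^T\varphi(t)e^{-st}dt$ satisfies
$$|F(i\omega)|\le\sqrt2\,TH\max(1,|\omega|)^{-N}.$$
Also $F(1)=1$, because $\frac d{dt}(e^{-t}x_1)=-e^{-t}\varphi$.

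Apply the Poisson inequality to $F$ in the right half-plane and to $e^{sT}F$ in the left half-plane. It gives
$$\ln|e^{sT/2}F(s)|-\ln(\sqrt2\,TH)\in\mathcal U(N,T).$$
By (21), $\sqrt2\,TH\ge e^{D_T(N)}$. Dividing by $\|\mathbf 1\|=\sqrt n$ proves the lower bound.

**Step 2: entire functions.** Now let $N=n+3$, $\tau=T/N$ and $|z|=1$. Take $\Xi$ from (14) with $v=NU$. By Step 3 of A.4 and (15),
$$NU(s)\le\tfrac T2|\operatorname{Re}s|-N\ln^+|s|.$$
The right side is Lipschitz with constant at most $N+T$. The mean value inequality for $|\Xi|^2$ on the disk of radius $1/(N+T)$ about $s$ therefore gives
$$|\Xi(s)|\le C(N+T)\,e^{-NU(z)}\max(1,|s|)^{2-N}e^{T|\operatorname{Re}s|/2}.$$
Put $F(s)=e^{-(s-z)T/2}\Xi(s)$, so that $F(z)=1$. By (19), $\frac T2\operatorname{Re}z-NU(z)\le D_T(N)$. Hence
$$|F(s)|\le A\max(1,|s|)^{-n-1}e^{T\max(0,-\operatorname{Re}s)},\qquad A=C(n+T)e^{D_T(N)},$$
where we may take $A\ge1$.

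By the Paley–Wiener theorem, $F$ is the Laplace transform of a function $\varphi$ supported in $[0,T]$. Fourier inversion shows that $\varphi\in C^{n-1}(\mathbb R)$ and that $|\varphi^{(j)}|\le A$ for $j\le n-1$.

**Step 3: trajectories.** Let $y_z$ solve $\dot y=zy-\varphi$ with $y(0)=1$. Since $F(z)=1$,
$$y_z(t)=e^{zt}-\int_0^te^{z(t-\xi)}\varphi(\xi)\,d\xi=\int_t^Te^{z(t-\xi)}\varphi(\xi)\,d\xi.$$
Use the first expression if $\operatorname{Re}z\le0$ and the second otherwise. In both cases $|y_z|\le1+TA$.

The recursion $y_z^{(j+1)}=zy_z^{(j)}-\varphi^{(j)}$ then gives, for $0\le j\le n$,
$$y_z^{(j)}(0)=z^j,\qquad y_z^{(j)}(T)=0,\qquad |y_z^{(j)}|\le1+(T+n)A.$$
The vectors $v_z=(1,z,\dots,z^{n-1})^T$ with $z^n=1$ are orthogonal and have norm $\sqrt n$. So any unit vector can be written as $x_0=\sum c_zv_z$ with $\sum|c_z|\le1$.

The function $\operatorname{Re}\sum c_zy_z$ and its derivatives form a trajectory from $x_0$ to $0$. Its cost is at most
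$$T(n+1)\big(1+(T+n)A\big)^2\le C(n+T)^6e^{2D_T(n+3)}.\qquad\square$$

### A.6 Proof of Lemma 3

Put $\beta=\rho+R^2$. The matrix $Z$ is Lipschitz in $t$. By (4),
$$\tfrac12R^2P_\infty^{-1}\le Z(t)\le(2\rho+R^2)I,\qquad Z(t)\le R^2I\quad(t\ge T). \tag{22}$$
On $\{V<1\}$ the closed loop is measurable in $t$ and locally Lipschitz in $x$. The choice of $\rho$ gives $V(0,x_0)\le1/2$, so there is a unique maximal solution.

Let $p=Z^{-1}x$ and $\sigma=e_n^Tp$, and let $w$ be the bracket in (1). From (3) and (10), for almost every $t$,
$$\dot V=p^T(JZ+ZJ^T-\dot Z)p+2\sigma w\le\beta\sigma^2-\tfrac12R^2\|P_\infty^{-1}p\|^2+2\sigma w.$$
Since $V=p^TZp\le2\beta\|p\|^2$, the middle term is at most $-\vartheta V$, where $\vartheta=R^2/(4\beta\lambda_{\max}(P_\infty)^2)$. Substituting (11) gives
$$\dot V\le-\vartheta V-\Lambda(V)\sigma^2+2M|\sigma|,\qquad \Lambda(V)=\beta\Big(\frac{2(1-\varepsilon_b)}{1-V}-1\Big).$$
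When $\Lambda(V)>0$, the right side is at most $-\vartheta V+M^2/\Lambda(V)$. Since $\Lambda(V)\to\infty$ as $V\to1$, this is negative on some interval $[V^*,1)$ with $V^*>1/2$. Hence $V\le V^*$ at all times.

It follows that the solution is global and that $u$ is bounded and continuous. The bounds on the state follow from $\|x\|^2\le\lambda_{\max}(Z)V$ and (22). $\square$

### A.7 Proof of Proposition 3

In this proof, constants may depend on $T$ and $\gamma$. Comparing quadratic costs gives
$$\min(1,\gamma^{-1})P_\infty\le P\le\max(1,\gamma^{-1})P_\infty.$$
By (6), $L:=\lambda_{\max}(P)=g^{2n}e^{O(\ln n)}$. The condition on $\alpha$ then gives $\kappa\ge g^{2n}e^{-O(\ln n)}$. For large $n$ we have $\kappa\ge1$, $L\ge1$ and $\alpha n\le1$.

Use the time variable $\int_0^t\kappa$, and denote its derivative by a prime. The closed loop becomes
$$y_i'=y_{i+1}-\alpha(i-1)y_i\quad(i<n),\qquad \Gamma'=\kappa^{-n}|\sigma|,$$
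$$y_n'=-\alpha(n-1)y_n-\tfrac12(1+\gamma^{-1})\sigma-\kappa^{-n}\Gamma\operatorname{sign}\sigma.$$
Thus $\|(y,\Gamma)'\|=O(L)\|(y,\Gamma)\|$. On an initial interval of length $\delta/L^2$, with $\delta$ a small constant, $(y,\Gamma)$ stays within $O(\delta\varrho/L)$ of $(\varrho e_1,0)$. In particular $x_1\ge\varrho/2$, so (12) remains active.

The $(1,1)$ entry of the Riccati equation gives $P_{n1}=\gamma^{-1/2}$. Hence $\sigma=\varrho(\gamma^{-1/2}+O(\delta))$ on this interval, and $y_n'\le-c_1\varrho$ for a constant $c_1>0$. At the end of the interval,
$$|x_n|=\kappa^{n-1}|y_n|\ge\kappa(0)^{n-1}c_1\delta\varrho/L^2\ge g^{2n^2}e^{-O(n\ln n)}\varrho.\qquad\square$$

### A.8 Proof of Proposition 4

**Step 1: lower bound.** Let $d_0=\bar d\,\mathbf 1/\sqrt n$ and $t_1=0$. Suppose $d$ has been chosen on $[0,t_j)$. Let $x^\pm$ be the solutions obtained by continuing it with $d=\pm d_0$. By causality they agree at $t_j$.

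Since $d_0-Jd_0$ is a multiple of $e_n$, the function $\frac12(x^+-x^-)+d_0$ is a trajectory on $[t_j,\infty)$ that starts at $d_0$. By Proposition 2, at some time $t_j'\ge t_j$ one of $x^\pm$ has norm at least
$$\Big(\frac{g^n}{20n^{3/2}}-1\Big)\bar d-\frac1j.$$
Keep that sign until $t_{j+1}=t_j'+1$, and repeat. By causality, later choices do not alter the solution already constructed.

**Step 2: upper bound.** Let $\eta=1/n$, and let $\tilde P$ be the stabilizing solution of (3) with $J+\eta I$ in place of $J$. It gives the minimum of $\int_0^\infty e^{2\eta t}(\|x\|^2+w^2)\,dt$, so $\tilde P\ge P_\infty\ge I/2$.

Write $x_1=e^{-\eta t}\tilde y$. The vectors $(e^{\eta t}x_1^{(j)})_{j\le n}$ and $(\tilde y^{(j)})_{j\le n}$ are related in both directions by triangular matrices. The entries on the $l$-th subdiagonal of these matrices have modulus $\binom jl\eta^l\le1/l!$, so both have norm at most $e$.

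Choose $\tilde y$ optimal for $P_\infty$. Applying the norm bound to the initial state and to the integrand gives $\lambda_{\max}(\tilde P)\le e^4\lambda_{\max}(P_\infty)$.

Under $u=-e_n^T\tilde Px$, the function $\tilde V=x^T\tilde Px$ satisfies
$$\dot{\tilde V}\le-2\eta\tilde V+2\bar d\sqrt{\lambda_{\max}(\tilde P)\,\tilde V}.$$
Therefore, by (6),
$$\limsup_{t\to\infty}\|x(t)\|\le n\sqrt{2\lambda_{\max}(\tilde P)}\;\bar d\le e^2n\,g^n\bar d\le8n\,g^n\bar d.\qquad\square$$
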